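\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\s}{\mathcal S}
\newcommand{\e}{\epsilon}
\newcommand{\vt}{\vec\theta}
\newcommand{\Th}{\vec\Theta_0}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\supp}{\operatorname{supp}}

\title{A direct proof of the 2D edge detection theorem\\ of statistical microlocal analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an edge can be seen in an X-ray CT image depends on the noise and on the sampling step $\e$. Abhishek, Katsevich and Webber test for an edge at a point $x_0$ using the first moment of the image over a disk of radius $O(\e)$. They find the threshold and the power of this test in a limiting Gaussian model, which they take from earlier limit theorems for the whole local image. We give a short proof of their theorem, under their assumptions, that uses none of these limit theorems. The statistic is a weighted sum of the data. Its covariance and mean follow from two elementary lemmas, one proved by shifting a summation index and the other by integrating by parts. For a piecewise smooth object, independent noise of variance $O(\e)$ and third absolute moment $O(\e^{3/2})$, and a generic $x_0$ lying off the edges or on a curved edge, this also shows that the statistic computed from discrete data converges to the model, provided the edge points whose tangent passes through $x_0$ have total length zero. An example shows that convergence can fail without this proviso.
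\end{abstract}

\section{Introduction}

This paper gives a self-contained proof of the main theorem of Statistical Microlocal Analysis (SMA), due to Abhishek, Katsevich and Webber \cite[Theorem 4.1]{AKW25}. A function $f$ on $\R^2$ is reconstructed by filtered backprojection from noisy Radon data with step $\e$. One forms the first moment $F_\e\in\R^2$ of the image over a disk of radius $\rho\e$ about $x_0$. The theorem concerns a model $F$ for this vector in the limit $\e\to0$. It says that $F$ is Gaussian with an explicit mean $H$ and covariance $\hat C$, that the likelihood ratio test of size $\alpha$ reports an edge when $F^T\hat C^{-1}F>-2\ln\alpha$, and that the power is given by a noncentral $\chi^2$ distribution.

The statistical step is classical, and the work lies in obtaining the Gaussian model from the data. In \cite{AKW25} this work is done by two earlier results. The first is Katsevich's formula for the edge response of a noiseless reconstruction \cite{K17}; see also \cite{K20,K21}. The second is the convergence of the reconstructed noise to a Gaussian random field \cite{AKW24}, whose proof combines exponential sum estimates under a Diophantine condition with tightness in a space of continuous functions. The second result was extended to generalized Radon transforms in \cite{K24}, where the Diophantine condition is already relaxed to $x_0\ne0$.

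\emph{We avoid both results by integrating over the disk before letting $\e\to0$.} The random part of $F_\e$ is then a sum of independent vectors in $\R^2$, so no function space is involved. The deterministic part is the integral of one scalar kernel against the measure $\nabla f$, so no expansion of the Radon transform near its singularities is needed. A single inequality (Lemma~\ref{lem:parts}) controls the edge through $x_0$, the remote edges and the smooth part of $f$. A single averaging lemma (Lemma~\ref{lem:avg}) gives both the covariance and the mean. We do not reprove the two earlier results, which describe the whole local image, and we obtain no rate of convergence.

Several ingredients are borrowed. Lyapunov's theorem and the periodization of the variance are used as in \cite{AKW24}. The angular scale $\sqrt\e$, and the use of uniform distribution at that scale, are Katsevich's \cite{K17,K20}. Absorbing an edge detector into the reconstruction filter is a known idea \cite{L08,FGH}. The proof of Lemma~\ref{lem:avg} combines Weyl's criterion \cite{KN} with a qualitative form of the telescoping behind the Kusmin--Landau inequality \cite{GK}.

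Section~\ref{sec:set} lists the assumptions. Section~\ref{sec:sma} recalls the test and writes $F_\e$ in terms of the data. Section~\ref{sec:2d} proves Theorem~\ref{thm:main}. Its part (a) is the theorem of \cite{AKW25}, with no added hypothesis. Its part (b) is the passage from $F_\e$ to $F$, which needs one geometric condition, as the example in Section~\ref{sec:ex} shows. The two lemmas are proved in the appendix.

\section{Setting of the problem}\label{sec:set}

Write $\vt=(\cos\theta,\sin\theta)$ and $\vt^\perp=(-\sin\theta,\cos\theta)$, and let $Rf(\theta,p)$ be the integral of $f$ over the line $\vt\cdot x=p$. For fixed $\kappa,P>0$ and $\bar p\in\R$, the data are
\[
g_{k,j}=Rf(\theta_k,p_j)+\eta_{k,j},\qquad \theta_k=k\kappa\e\in[-\pi,\pi),\quad p_j=\bar p+j\e\in[-P,P].
\]
The letter $c$ stands for positive constants independent of $\e$. The following assumptions are those of \cite{AKW25}, with the parts we do not need left out.

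\begin{assumption}[The object]\label{as:f}
The function $f$ is supported in $\{|x|<P\}$ and is a finite sum $\sum_l f_l\chi_{D_l}$, where $f_l\in C^\infty(\R^2)$ and the open sets $D_l$ have piecewise smooth boundaries.
\end{assumption}

Put $\s=\operatorname{sing\,supp}f$. If a line overlaps some $\partial D_l$ in a set of positive length, $Rf(\theta,\cdot)$ may jump there. We use its left-continuous version.

\begin{assumption}[The noise]\label{as:noise}
The $\eta_{k,j}$ are independent, $\E\eta_{k,j}=0$, $\E\eta_{k,j}^2=\kappa\e\,\sigma^2(\theta_k,p_j)$ with $\sigma\in C^1([-\pi,\pi]\times[-P,P])$, and $\E|\eta_{k,j}|^3\le c\e^{3/2}$.
\end{assumption}

\begin{assumption}[The kernel]\label{as:ker}
The function $\varphi$ has compact support, $\varphi^{(4)}\in L^\infty$, $\sum_j\varphi(t-j)\equiv1$ and $\sum_j j\varphi(t-j)\equiv t$.
\end{assumption}

\begin{assumption}[The point]\label{as:x0}
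We have $0<|x_0|<P$, and $\sigma(\theta,\vt\cdot x_0)$ is not identically zero. If $x_0\in\s$, then $\s$ is a smooth curve near $x_0$, its curvature at $x_0$ is nonzero, and $\kappa\,\Th^\perp\cdot x_0$ is irrational, where $\Th$ is a unit normal to $\s$ at $x_0$.
\end{assumption}

Let $\tilde u(\lambda)=\int u(t)e^{-i\lambda t}\dd t$, and let $\Lambda$ be the Fourier multiplier $|\lambda|$. Equivalently,
\begin{equation}\label{Lambda}
\Lambda u(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(t)-u(s)}{(t-s)^2}\dd s .
\end{equation}
In the notation of \cite{AKW25}, $\Lambda u=-\mathcal Hu'$. Fix $\rho>0$ and put $B_\rho=\{|y|\le\rho\}$. The reconstruction and the statistic are
\[
f^{\rm rec}_\e(x)=\frac\kappa{4\pi}\sum_{k,j}\Lambda\varphi\Big(\frac{\vt_k\cdot x-p_j}\e\Big)g_{k,j},\qquad
F_\e=\int_{B_\rho}y\,f^{\rm rec}_\e(x_0+\e y)\dd y .
\]

The model of \cite{AKW25} is defined as follows. Let $\Delta f$ be the jump of $f$ at $x_0$ in the direction $\Th$; if $x_0\notin\s$, put $\Delta f=0$ and take any unit vector $\Th$. Let $f_T(t)=\int_{-\infty}^t\varphi-\frac12$. Let $N$ be a centered Gaussian field with continuous paths and covariance
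\begin{equation}\label{cov}
C(x-y)=\Big(\frac\kappa{4\pi}\Big)^2\int_{-\pi}^\pi\sigma^2(\theta,\vt\cdot x_0)\int_\R\varphi'(t+\vt\cdot x)\,\varphi'(t+\vt\cdot y)\dd t\dd\theta .
\end{equation}
Then
\begin{equation}\label{model}
\begin{gathered}
F=H+\int_{B_\rho}y\,N(y)\dd y,\qquad H=\Delta f\int_{B_\rho}y\,f_T(\Th\cdot y)\dd y,\\
\hat C=\int_{B_\rho}\int_{B_\rho}xy^T\,C(x-y)\dd x\dd y .
\end{gathered}
\end{equation}
For us these are only definitions. We assume nothing about how $f_T$ and $N$ are related to $f_\e^{\rm rec}$.

\section{Statistical microlocal analysis}\label{sec:sma}

\subsection{The likelihood ratio test}\label{ssec:lrt}

Suppose $X\sim\Nc(\xi,\Sigma)$ in $\R^2$ with $\Sigma$ positive definite, and we test $\xi=0$ against $\xi\ne0$. Put $\|x\|^2_{\Sigma^{-1}}=x^T\Sigma^{-1}x$. Twice the logarithm of the likelihood ratio is
\[
\sup_{\xi\neq0}\big(\|X\|_{\Sigma^{-1}}^2-\|X-\xi\|_{\Sigma^{-1}}^2\big)=|\Sigma^{-1/2}X|^2 .
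\]
The vector $\Sigma^{-1/2}X$ has identity covariance. By definition, its squared length has the noncentral distribution $\chi_2^2(\mu)$ with $\mu=\|\xi\|^2_{\Sigma^{-1}}$. For $\xi=0$, polar coordinates show that it exceeds $z>0$ with probability $e^{-z/2}$. So the threshold of size $\alpha$ is $-2\ln\alpha$.

\subsection{The statistic as a weighted sum of the data}

Let $v(s)=\frac23(\rho^2-s^2)_+^{3/2}$. For $u\in C^1(\R)$, integration along the chords perpendicular to $\vt$ and then by parts gives
\begin{equation}\label{window}
\int_{B_\rho}y\,u(t+\vt\cdot y)\dd y=\vt\int_{-\rho}^\rho2s\sqrt{\rho^2-s^2}\,u(t+s)\dd s=(v*u')(t)\,\vt .
\end{equation}
Define
\[
\Phi=v*\varphi,\qquad \psi=\Lambda\Phi',\qquad a_k=(\vt_k\cdot x_0-\bar p)/\e .
\]
Taking $u=\Lambda\varphi$, $u=f_T$ and $u=\varphi'$ in \eqref{window}, we get, respectively,
\begin{align}
F_\e&=\frac\kappa{4\pi}\sum_{k,j}\vt_k\,\psi(a_k-j)\,g_{k,j},\label{Fe}\\
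H&=\Phi(0)\,\Delta f\,\Th,\label{H}\\
\hat C&=\Big(\frac\kappa{4\pi}\Big)^2\|\Phi''\|_{2}^2\int_{-\pi}^\pi\sigma^2(\theta,\vt\cdot x_0)\,\vt\,\vt^{\,T}\dd\theta.\label{Chat}
\end{align}
The function $\Phi$ has compact support and $\int\Phi=\int v>0$, so $\Phi''\not\equiv0$. The weight $\sigma^2$ in \eqref{Chat} is positive on an interval. Hence $\hat C$ is positive definite.

We record three facts. First, Taylor's formula gives
\begin{equation}\label{step}
a_{k+1}-a_k=\kappa\,\vt_k^\perp\cdot x_0+O(\e).
\end{equation}
Second, $\psi$ is continuous, and by \eqref{Lambda} it equals $\frac2\pi\int\Phi(s)(t-s)^{-3}\dd s$ outside $\supp\Phi$. Thus
\begin{equation}\label{decay}
|\psi(t)|\le c(1+|t|)^{-3}.
\end{equation}
Third, for every $a\in\R$,
\begin{equation}\label{moments}
\sum_{j\in\Z}\psi(a-j)=0,\qquad\sum_{j\in\Z}(a-j)\psi(a-j)=0 .
\end{equation}
Indeed, these continuous periodic functions have Fourier coefficients $\tilde\psi(2\pi n)$ and $i\tilde\psi'(2\pi n)$. The same sums formed with $\varphi$ are constant by Assumption~\ref{as:ker}, so $\tilde\varphi$ and $\tilde\varphi'$ vanish on $2\pi\Z\setminus\{0\}$. Therefore $\tilde\psi=i\lambda|\lambda|\tilde v\tilde\varphi$ and its derivative vanish on all of $2\pi\Z$.

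\section{Analysis in $\R^2$}\label{sec:2d}

\subsection{The random part}\label{ssec:noise}

We use Lyapunov's theorem in the following form \cite[Theorems 27.3 and 29.4]{B}. If sums of independent centered random vectors have covariances tending to $\Sigma$, and the sum of the third absolute moments of the terms tends to zero, then the sums converge in distribution to $\Nc(0,\Sigma)$.

By \eqref{Fe}, $F_\e-\E F_\e=\frac\kappa{4\pi}\sum_{k,j}\vt_k\psi(a_k-j)\eta_{k,j}$. There are $O(1/\e)$ angles, so by \eqref{decay} the third absolute moments add up to $O(\e^{1/2})$. Extend $\sigma$ by zero to $|p|>P$. Since $|x_0|<P$, we have $|\sigma^2(\theta_k,p_j)-\sigma^2(\theta_k,\vt_k\cdot x_0)|\le c\e|a_k-j|$ for all $j\in\Z$. Hence
\[
\operatorname{Cov}F_\e=\Big(\frac\kappa{4\pi}\Big)^2\kappa\e\sum_k\sigma^2(\theta_k,\vt_k\cdot x_0)\,\vt_k\vt_k^{\,T}\sum_{j\in\Z}\psi^2(a_k-j)+O(\e).
\]
As $x_0\ne0$, the function $\omega(\theta)=\kappa\,\vt^\perp\cdot x_0$ is rational at only countably many $\theta$. By \eqref{step} and Lemma~\ref{lem:avg}, the inner sum may be replaced in the limit by its mean over $a_k\in[0,1]$. This mean is $\|\psi\|_2^2=\|\Phi''\|_2^2$, by Plancherel's theorem. So $\operatorname{Cov}F_\e\to\hat C$ by \eqref{Chat}, and
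\begin{equation}\label{clt}
F_\e-\E F_\e\to\Nc(0,\hat C)\quad\text{in distribution.}
\end{equation}

\subsection{The deterministic part}\label{ssec:mean}

We show that $\E F_\e\to H$ under the following condition:
\begin{equation}\label{nostreak}
\text{the points of $\s$ whose tangent line contains $x_0$ form a set of length zero.}
\end{equation}
It holds, for instance, if the curvature of $\s$ is nonzero almost everywhere, or if $\s$ is piecewise analytic and has no straight piece on a line through $x_0$.

The gradient of $f$ is a measure $\nabla f=b\dd x+\nu$. Here $b$ is bounded, and $\nu$ is carried by $\s$ and is a finite sum of bounded densities on smooth arcs. The divergence theorem in a half-plane gives
\[
\vt\,Rf(\theta,p)=\int_{\vt\cdot x<p}\nabla f(\mathrm dx).
\]
Substitute this in \eqref{Fe}. The index $j$ may run over $\Z$, because $Rf=0$ for $|p|\ge P$. We obtain
\begin{equation}\label{kernel}
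\E F_\e=\int K_\e(x)\,\nabla f(\mathrm dx),\qquad
K_\e(x)=\frac\kappa{4\pi}\sum_k\Psi\Big(a_k,\frac{\vt_k\cdot(x-x_0)}\e\Big),
\end{equation}
where $\Psi(a,t)=\sum_{j>a+t}\psi(a-j)$. The function $\Psi$ has period $1$ in $a$ and is continuous where $a+t\notin\Z$. Moreover,
\begin{equation}\label{Psi}
|\Psi(a,t)|\le \frac c{(1+|t|)^{2}},\qquad\int_\R\Psi(a,t)\dd t=0,\qquad\int_0^1\Psi(a,t)\dd a=\Lambda\Phi(-t).
\end{equation}
To see this, use \eqref{moments} to write $\Psi=-\sum_{j\le a+t}\psi(a-j)$ when $t<0$. The bound then follows from \eqref{decay}, and the $t$-integral equals $\sum_j(j-a)\psi(a-j)=0$. The $a$-integral equals $\int_{-\infty}^{-t}\psi$.

Group the angles by their distance from the two directions perpendicular to $x-x_0$. The bound in \eqref{Psi} gives
\begin{equation}\label{Kbound}
|K_\e(x)|\le c\sum_{n\ge0}\big(1+n|x-x_0|\big)^{-2}\le\frac c{|x-x_0|},\qquad0<|x-x_0|\le2P.
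\end{equation}

\paragraph{Step 1. Remote edges and the smooth part contribute nothing.}
Let $x(s)$ be a smooth arc, parametrized by length, and let $r>0$. Let $U$ be the open set of interior parameters $s$ at which $|x(s)-x_0|>r$ and the tangent line misses $x_0$. We claim that
\begin{equation}\label{remote}
\int_UK_\e(x(s))\,m(s)\dd s\to0\qquad\text{for every }m\in L^1(U).
\end{equation}
By \eqref{Kbound} it suffices to take $m\in C_c^\infty(U)$. The function $q(s)=\vt\cdot(x(s)-x_0)$ and its derivative have no common zero in $U$. By compactness, $q^2+q'^4\ge c$ on $\supp m$, uniformly in $\theta$. By Lemma~\ref{lem:parts}, each of the $O(1/\e)$ angles contributes $O(\e^{3/2})$. This proves \eqref{remote}.

Now write $\int K_\e b\dd x$ in polar coordinates about $x_0$. The integrals over the circles are uniformly bounded by \eqref{Kbound}, and each tends to zero by \eqref{remote}. So $\int K_\e b\dd x\to0$. By \eqref{nostreak} and \eqref{remote}, any part of $\nu$ supported away from $x_0$ also contributes $o(1)$. In particular, $\E F_\e\to0=H$ if $x_0\notin\s$.

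\paragraph{Step 2. The edge through $x_0$ contributes $H$.}
Let $x_0\in\s$. The vector $\Delta f\,\Th$ does not change if $\Th$ is reversed, so we may write $\s$ near $x_0$ as
\[
x(s)=x_0+s\Th^\perp+z(s)\Th,\qquad z(s)=\gamma s^2/2+O(s^3),\quad\gamma>0,\quad|s|<s_0 .
\]
Every derivative of $f$ is bounded off $\s$, so $f$ is smooth up to this curve from both sides. After a smooth cutoff, Step~1 leaves only a measure $m(s)\dd s$ on the curve, with $m\in C_c^\infty(-s_0,s_0)$ and $m(0)=\Delta f\,\Th$. We may take $s_0$ as small as we wish.

Divide the directions into the two half-circles $\vt=\pm(\cos\beta\,\Th+\sin\beta\,\Th^\perp)$, $-\pi/2\le\beta<\pi/2$, and fix one sign. Then $\vt\cdot(x(s)-x_0)=\pm q_\beta(s)$, where $q_\beta(s)=s\sin\beta+z(s)\cos\beta$. Let $\beta_k$ correspond to $\theta_k$, and put $\tau_k=\beta_k/\sqrt\e$. The chosen half-circle contributes to \eqref{kernel} the amount
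\begin{equation}\label{half}
\frac{\kappa\sqrt\e}{4\pi}\sum_kA_\e(a_k,\tau_k),\qquad
A_\e(a,\tau)=\frac1{\sqrt\e}\int\Psi\Big(a,\pm\frac{q_{\sqrt\e\tau}(s)}\e\Big)m(s)\dd s .
\end{equation}

We first bound $A_\e$. If $s_0$ is small, then for $|s|<s_0$ and $|\beta|\le\pi/2$,
\[
|q_\beta|+q_\beta'^2=|s\beta+\gamma s^2/2|+(\beta+\gamma s)^2+O(|s|^3+|\beta|^3)\ge c(s^2+\beta^2).
\]
For small $\beta$ this holds because the leading part is homogeneous of degree two and vanishes only at the origin. For the other $\beta$ it holds because $q_\beta'=\sin\beta+O(s)$. Since $\int(s^2+\beta^2)^{-3/2}\dd s=2\beta^{-2}$, Lemma~\ref{lem:parts} gives
\begin{equation}\label{tail}
|A_\e(a,\tau)|\le c\tau^{-2}.
\end{equation}

Next we find the limit of $A_\e$. Let $(a_\e,\tau_\e)\to(a,\tau)$, and replace $s$ by $\sqrt\e s$ in the integral for $A_\e(a_\e,\tau_\e)$. The quotient $q_{\sqrt\e\tau_\e}(\sqrt\e s)/\e$ tends to $s\tau+\gamma s^2/2$. It is at least $cs^2-|\tau_\e s|$ wherever $m(\sqrt\e s)\ne0$. Thus the integrand is $O((1+s^2)^{-2})$, and it converges for all but countably many $s$. Therefore
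\[
A_\e(a_\e,\tau_\e)\to A(a,\tau):=m(0)\int\Psi\big(a,\pm(s\tau+\gamma s^2/2)\big)\dd s .
\]
The same domination shows that $A$ is continuous, so $A_\e\to A$ uniformly on compact sets.

The $\tau_k$ have spacing $\kappa\sqrt\e$. By \eqref{step}, $a_{k+1}-a_k$ tends to the irrational number $\pm\kappa\,\Th^\perp\cdot x_0$, uniformly for $|\tau_k|\le T$. Apply Lemma~\ref{lem:avg} on $[-T,0]$ and on $[0,T]$ (separately, since the two ends of the angular grid may meet at $\beta=0$). Then let $T\to\infty$, using \eqref{tail}. By \eqref{Psi}, the contribution \eqref{half} tends to
\begin{equation}\label{limit}
\frac{m(0)}{4\pi}\int\!\Big[\int\Lambda\Phi\big(\mp(s\tau+\gamma s^2/2)\big)\dd s\Big]\mathrm d\tau
=\frac{m(0)}{2\pi}\int\!\Big[\int\Lambda\Phi\big(\pm(w^2-u^2)\big)\dd u\Big]\mathrm dw,
\end{equation}
where $u=(\gamma s+\tau)/\sqrt{2\gamma}$ and $w=\tau/\sqrt{2\gamma}$. By Fourier inversion, the last iterated integral is
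\[
\frac1{2\pi}\int|\lambda|\,\tilde\Phi(\lambda)\,\Big|\int e^{i\lambda u^2}\dd u\Big|^2\dd\lambda
=\frac1{2\pi}\int|\lambda|\,\tilde\Phi(\lambda)\,\frac\pi{|\lambda|}\dd\lambda=\pi\Phi(0).
\]
Both exchanges of integrals follow from dominated convergence, because $|\int_{-L}^Le^{i\lambda u^2}\dd u|\le c|\lambda|^{-1/2}$ for all $L$ and $|\tilde\Phi(\lambda)|\le c(1+|\lambda|)^{-4}$. So each half-circle contributes $\Phi(0)m(0)/2$ in the limit. By \eqref{H}, their sum is $H$.

\subsection{Edge detection in 2D}

\begin{theorem}[2D edge detection]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:x0} hold, let $0<\alpha<1$, and define $F$, $H$ and $\hat C$ by \eqref{model}.
\begin{enumerate}
\item[(a)] The matrix $\hat C$ is positive definite, and $F\sim\Nc(H,\hat C)$, with $H=0$ if $x_0\notin\s$. For the hypotheses
\[
\mathsf H_0\ (\text{no edge}):\ F\sim\Nc(0,\hat C),\qquad
\mathsf H_1\ (\text{edge}):\ F\sim\Nc(H,\hat C),\ H\ne0,
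\]
the likelihood ratio test of size $\alpha$ has rejection region $\|F\|^2_{\hat C^{-1}}>-2\ln\alpha$. Its power is $1-\Upsilon_1(-2\ln\alpha)$, where $\Upsilon_1$ is the distribution function of $\chi_2^2(\mu)$ and $\mu=\|H\|^2_{\hat C^{-1}}$.
\item[(b)] As $\e\to0$, $F_\e-\E F_\e\to\Nc(0,\hat C)$ in distribution. If \eqref{nostreak} also holds, then $F_\e\to F$ in distribution. In that case $\Pb(\|F_\e\|^2_{\hat C^{-1}}>-2\ln\alpha)$ tends to $\alpha$ if $x_0\notin\s$, and to $1-\Upsilon_1(-2\ln\alpha)$ if $x_0\in\s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Positive definiteness was shown after \eqref{Chat}. As in \cite{AKW25}, consider Riemann sums for $\int_{B_\rho}yN(y)\dd y$. They are centered Gaussian vectors, they converge along every path, and their covariance matrices are Riemann sums for $\hat C$. Passing to the limit in their characteristic functions gives $F\sim\Nc(H,\hat C)$. Now apply Section~\ref{ssec:lrt}.

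(b) Combine \eqref{clt} with the limit $\E F_\e\to H$ of Section~\ref{ssec:mean}. The probabilities converge because the boundary of the rejection region is an ellipse, which has Gaussian measure zero.
\end{proof}

\subsection{Uncertainty quantification}

The other two-dimensional results of \cite{AKW25} follow at once. Applying Section~\ref{ssec:lrt} to $F-H$ shows that $\{\xi:\|F-\xi\|^2_{\hat C^{-1}}\le-2\ln\alpha\}$ contains $H$ with probability $1-\alpha$. Under \eqref{nostreak}, the same is true asymptotically with $F_\e$ in place of $F$.

Also, $\Phi(0)/\rho^3\to2/3$ as $\rho\to\infty$, while $\|\Phi''\|_2\le\|v''\|_1\|\varphi\|_2=c\rho^2$. If $\Delta f\neq0$, then \eqref{H} and \eqref{Chat} give $\mu\ge c\rho^2$ for large $\rho$, with $c$ independent of $\rho$. So the power in part (a) tends to $1$ as the window grows.

\section{An example}\label{sec:ex}

Straight edges are known to produce artifacts along the lines that contain them \cite[Section 2.3]{K20}, \cite{S22}. We check that this effect can prevent $F_\e$ from converging to $F$ when \eqref{nostreak} fails. The proof above does not use this section.

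Let $\varphi$ be a centered B-spline of degree at least five. Both $v$ and $\varphi$ are even and unimodal, so $\Phi$ is largest at $0$. By \eqref{Lambda}, $\delta:=\Lambda\Phi(0)>0$. Take $P$ large, and let $f$ be the indicator function of a triangle lying to the right of its side $\{x_0+(0,r):1\le r\le2\}$. Then $x_0\notin\s$ and $H=0$. By \eqref{remote}, the other two sides contribute $o(1)$. So the first component of $\E F_\e$ is
\[
\frac\kappa{4\pi}\sum_k\int_1^2\Psi\Big(a_k,\frac{r\sin\theta_k}\e\Big)\dd r+o(1).
\]
Let $\kappa\e=2\pi/n$ with $n$ odd. For $k\ne0$, the distances from $\theta_k$ to $\pi\Z$ are nonzero multiples of $\kappa\e/2$, and each occurs at most twice. By \eqref{Psi}, these terms of the sum add up to $O(\kappa^{-2})$, with a constant depending only on $\varphi$ and $\rho$. Fix $\kappa$ so large that their total is at most $\delta/4$ in absolute value.

The term $k=0$ is $\Psi(a_0,0)$. The ratio $a_0/n$ does not depend on $n$, and we choose $\bar p$ to make it irrational. Then $a_0$ is dense modulo $1$ as $n$ runs over the odd integers. The function $\Psi(\cdot,0)$ is continuous on $(0,1)$ with mean $\delta$, so $\Psi(a_0,0)>\delta/2$ for infinitely many odd $n$. Hence $\E F_\e\not\to H$, and by \eqref{clt} $F_\e$ does not converge to $F$.

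The failure persists if we add to $f$ the indicator function of a small disk whose boundary passes through $x_0$ in a generic direction. For generic $x_0$, this object satisfies all the assumptions listed in \cite{AKW25}. So the approximation of the image by the model in \cite[(2.7), (2.11)]{AKW25} also requires a condition such as \eqref{nostreak}.

\section{Appendix}

\begin{lemma}\label{lem:avg}
Let $I$ be a compact interval, and let $\omega\in C(I)$ be irrational almost everywhere. For each $\e$, let $\tau_k$ be the points in $I$ of an arithmetic progression with step $h=h(\e)\to0$. Let $a_k$ be real numbers with $\max_k|a_{k+1}-a_k-\omega(\tau_k)|\to0$. If $A$ is continuous on $(\R/\Z)\times I$, then
\[
h\sum_kA(a_k,\tau_k)\to\int_I\int_0^1A(a,\tau)\dd a\dd\tau .
\]
\end{lemma}

\begin{proof}
By uniform approximation we may take $A=e^{2\pi ina}b(\tau)$, with $n\in\Z$ and $b\in C(I)$. Call the sum $S(b)$. For $n=0$ it is a Riemann sum. For $n\ne0$, shifting $k$ by one gives $S(e^{2\pi in\omega}b)=S(b)+o(1)$. So $S\to0$ on the functions $(1-e^{2\pi in\omega})b$. These are dense in $L^1(I)$, because the first factor is nonzero almost everywhere. Since $\limsup|S(b)|\le\|b\|_1$ for every $b\in C(I)$, it follows that $S\to0$ on all of $C(I)$.
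\end{proof}

\begin{lemma}\label{lem:parts}
Let $q$ and $m$ be smooth on an open interval, with $q$ real and $m$ compactly supported. Suppose $Q:=(q^2+q'^4)^{1/4}$ is positive on $\supp m$. Then, for all $a\in\R$ and $\e>0$,
\[
\Big|\int\Psi\big(a,q(s)/\e\big)\,m(s)\dd s\Big|\le c\,\e^{3/2}\int_{\supp m}Q^{-3}\dd s .
\]
The constant depends only on $\psi$ and on bounds for $\|m\|_{C^2}$ and $\|q\|_{C^3(\supp m)}$.
\end{lemma}

\begin{proof}
We suppress $a$. Put $\Psi_1(t)=\int_{-\infty}^t\Psi$ and $\Psi_2(t)=\int_0^t\Psi_1$. The first two statements in \eqref{Psi} give $|\Psi_1(t)|\le c(1+|t|)^{-1}$ and
\[
|\Psi(t)|\le c|t|^{-3/2},\qquad|\Psi_2(t)|\le c|t|^{1/2}.
\]
Write $m=nq^2+nq'^4$, where $n=mQ^{-4}$, and integrate the second term by parts twice. This is allowed because $\Psi_1$ is Lipschitz. The result is
\[
\int\Psi(q/\e)\,m\dd s=\int\Psi(q/\e)\,nq^2\dd s+\e^2\int\Psi_2(q/\e)\,\big(n'q'^2+3nq'q''\big)'\dd s .
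\]
We have $|q|\le Q^2$, $|q'|\le Q$ and $Q\le c$. So $(Q^4)'=O(Q^3)$ and $(Q^4)''=O(Q^2)$, whence $n^{(i)}=O(Q^{-4-i})$ for $i=0,1,2$. Therefore
\[
\big(n'q'^2+3nq'q''\big)'=n''q'^2+5n'q'q''+3n\big(q''^2+q'q'''\big)=O(Q^{-4}).
\]
Both terms are thus bounded by $c\e^{3/2}\int_{\supp m}|q|^{1/2}Q^{-4}\dd s$, and $|q|^{1/2}\le Q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKW24} A.~Abhishek, A.~Katsevich and J.~W.~Webber, \emph{Local reconstruction analysis of inverting the Radon transform in the plane from noisy discrete data}, arXiv:2403.12909 (2024).

\bibitem{AKW25} A.~Abhishek, A.~Katsevich and J.~W.~Webber, \emph{Statistical microlocal analysis in two-dimensional X-ray CT}, arXiv:2506.05113 (2025).

\bibitem{B} P.~Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{FGH} J.~Frikel, S.~G\"oppel and M.~Haltmeier, \emph{Combining reconstruction and edge detection in computed tomography}, arXiv:2109.00428 (2021).

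\bibitem{GK} S.~W.~Graham and G.~Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge University Press, 1991.

\bibitem{K17} A.~Katsevich, \emph{A local approach to resolution analysis of image reconstruction in tomography}, SIAM J. Appl. Math. 77 (2017), 1706--1732.

\bibitem{K20} A.~Katsevich, \emph{Analysis of resolution of tomographic-type reconstruction from discrete data for a class of distributions}, arXiv:2001.05774 (2020).

\bibitem{K21} A.~Katsevich, \emph{Resolution analysis of inverting the generalized $N$-dimensional Radon transform in $\R^n$ from discrete data}, arXiv:2102.09035 (2021).

\bibitem{K24} A.~Katsevich, \emph{Analysis of reconstruction from noisy discrete generalized Radon data}, arXiv:2405.13269 (2024).

\bibitem{KN} L.~Kuipers and H.~Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{L08} A.~K.~Louis, \emph{Combining image reconstruction and image analysis with an application to two-dimensional tomography}, SIAM J. Imaging Sci. 1 (2008), 188--208.

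\bibitem{S22} P.~Stefanov, \emph{The Radon transform with finitely many angles}, arXiv:2208.05936 (2022).

\end{thebibliography}

\end{document}
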